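\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\var}{\operatorname{var}}

\title{Faster Algorithms and a Conditional Lower Bound for\\ Approximately Testing $r$-Robustness of an Arbitrary Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many resilient consensus algorithms rely on the $r$-robustness of the communication digraph, a property that is coNP-complete to decide. We study the task of distinguishing $(r+\Delta)$-robust digraphs from digraphs that are not $r$-robust. For $n$ vertices, $m$ edges and $\eps=\Delta/n$, Yi, Wang, He, Patterson and Johansson solved it with constant error probability in time $\exp(O(\eps^{-2}\ln(2/\eps)))\cdot m$, provided that every in-degree exceeds $2r+\Delta$. We remove this proviso, and we replace $\eps^{-2}$ by $\kappa=n(r+\Delta)/\Delta^2$, which lies between $\eps^{-1}$ and $\eps^{-2}$ on all nontrivial inputs. On an arbitrary digraph, our randomized algorithm takes time $O(n+m)+\exp(O(\kappa\ln(2/\eps)))$, and a deterministic version takes time $\exp(O(\kappa\ln(2/\eps)))\,n^{O(1)}$. Under the original degree condition, the randomized time falls to $O(m)+\exp(O(\kappa))$. Assuming the Satisfiability Hypothesis, or its randomized form for randomized algorithms, no algorithm for arbitrary digraphs runs in time $\exp(\kappa^{1-\alpha})\,n^{O(1)}$ for a constant $\alpha>0$. This lower bound holds at every scale $r=n^{a+o(1)}$, $\Delta=n^{b+o(1)}$ with rational $0<a/2\le b\le a\le1$ and $b<1$.
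\end{abstract}

\section{Introduction}

Agents in a distributed system often have to agree on a value although some of them are faulty or hostile~\cite{LSP82}. When the network is incomplete and each agent sees only its neighbors, a common defense is to discard extreme values before averaging. LeBlanc, Zhang, Koutsoukos and Sundaram~\cite{LZKS13} showed that the success of such mean subsequence reduced (MSR) rules is governed by a property of the network called $r$-robustness. The same property is used in resilient distributed optimization~\cite{SG19}.

Verifying the property is difficult. The decision problem is coNP-complete~\cite{ZFS15}, and the exact methods, enumeration of pairs of sets~\cite{LK13} and integer programming~\cite{UP20}, have exponential worst-case bounds. This cost has led recent work to adopt other network conditions that are easier to check~\cite{LP26}.

The closest earlier work is that of Yi, Wang, He, Patterson and Johansson~\cite{YWHPJ22}, who allow an additive gap $\Delta=\eps n$. Their Monte Carlo algorithm separates $(r+\Delta)$-robust digraphs from digraphs that are not $r$-robust in time $\exp(O(\eps^{-2}\ln\frac1{\eps\delta}))\cdot m$, where $\delta$ is the error probability. Three restrictions come with this result. First, all in-degrees must exceed $2r+\Delta$; for arbitrary digraphs, they separate $r$ only from $2r+\Delta+1$. Second, the bound gives no gain over enumeration when $\Delta\le\sqrt n$, however small $r$ is. Third, the answer that may be wrong is the one declaring the network robust.

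In this paper we address all three restrictions. The relevant parameter turns out to be
\[
\kappa=\frac{n(r+\Delta)}{\Delta^2}=\frac{r/n}{\eps^2}+\frac1\eps ,
\]
which is at most $\eps^{-2}$ unless $r+\Delta>n$, when the problem is trivial. For constant error probability, Theorem~\ref{thm:main} gives the following bounds.
\begin{center}
\begin{tabular}{llll}
\hline
 & In-degrees & Error & Running time\\
\hline
\cite{YWHPJ22} & $>2r+\Delta$ & one-sided & $\exp(O(\eps^{-2}\ln(2/\eps)))\cdot m$\\
This paper & $>2r+\Delta$ & one-sided & $\exp(O(\kappa))+O(m)$\\
This paper & arbitrary & one-sided & $\exp(O(\kappa\ln(2/\eps)))+O(n+m)$\\
This paper & arbitrary & none & $\exp(O(\kappa\ln(2/\eps)))\cdot n^{O(1)}$\\
\hline
\end{tabular}
\end{center}
For example, when $r=\Delta=\sqrt n$, the exponent drops from order $n\ln n$ to $O(\sqrt n\ln n)$, and to $O(\sqrt n)$ under the degree condition. If in-degrees and adjacencies can be queried and two-sided error is allowed, the terms $O(m)$ and $O(n+m)$ become $O(n)$. Theorem~\ref{thm:lower} shows that, under the Satisfiability Hypothesis~\cite{SH90}, the exponent for arbitrary digraphs is optimal up to a factor $\kappa^{o(1)}$ at the polynomial scales with $\sqrt r\le\Delta\le r$.

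Like~\cite{YWHPJ22}, we start from the idea of trying all labelings of a vertex sample~\cite{GGR98,AKK99}. Combining it with linear programming, randomized rounding and expander walks follows Arora, Karger and Karpinski~\cite{AKK99}. To avoid reading the whole graph, we use the relaxation (perceptron) method~\cite{MS54} with sampled constraints, in the spirit of~\cite{CHW12}. We remove the logarithm by letting small samples predict the labels of larger ones; a related bootstrapping was used for dense Max-Cut by Mathieu and Schudy~\cite{MS08}. Our lower bound amplifies a gap with a Hadamard matrix, an idea of Charikar, Newman and Nikolov~\cite{CNN11}, and flattens vectors with random signs as in~\cite{AC09}. Golowich~\cite{Gol26} recently used Hadamard-type constructions to prove conditional lower bounds with exponent nearly quadratic in $1/\eps$ for Nash equilibria and free games.

\paragraph{Outline.}
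Sections~\ref{sec:prel} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:analysis} proves its guarantees. Section~\ref{sec:lower} contains the lower bound. Section~\ref{sec:disc} treats multiplicative approximation and the limits of the results. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Concepts and Notations}

Let $G=(V,E)$ be a digraph without loops or parallel edges, with $n\ge2$ vertices and $m$ edges. We write $\N_v$ for the set of in-neighbors of $v$, $d_{\min}=\min_v|\N_v|$, and $[t]=\{1,\dots,t\}$. The index $\sigma$ always ranges over $\{1,2\}$.

\begin{definition}[$r$-robustness~\cite{LZKS13}]
$G$ is \emph{$r$-robust} if, among any two disjoint nonempty vertex sets, at least one set $A$ contains a vertex $v$ with $|\N_v\setminus A|\ge r$.
\end{definition}

\begin{definition}[Witness]
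For real $s\ge0$, a nonempty set $A\subseteq V$ is \emph{$s$-closed} if $|\N_v\setminus A|\le s$ for all $v\in A$. An \emph{$s$-witness} is a pair $(A^1,A^2)$ of disjoint $s$-closed sets.
\end{definition}

Thus $G$ fails to be $r$-robust exactly when it has an $(r-1)$-witness. The largest $r$ for which $G$ is $r$-robust, denoted $\bar r$, is the least $s$ for which an $s$-witness exists.

\subsection{Robustness and Resilient Consensus}

Suppose that each honest agent has at most $f$ malicious in-neighbors. In a fixed synchronous $(2f+1)$-robust network, the W-MSR rule leads the honest agents to a common value within the range of their initial values~\cite{LZKS13}. A lower bound on $\bar r$ is therefore a safety guarantee, while a witness locates two groups that receive little information from outside.

\section{Problem Formulation}\label{sec:prob}

\begin{problem}[\cite{YWHPJ22}]\label{prob}
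Given $G$ and integers $r\ge1$ and $1\le\Delta\le n$, accept if $G$ is $(r+\Delta)$-robust, and reject if $G$ is not $r$-robust. In the remaining case either answer is allowed.
\end{problem}

We call an $(r+\Delta-1)$-witness a \emph{refutation}. An algorithm that rejects only with a refutation never rejects an $(r+\Delta)$-robust digraph.

The input is given by adjacency lists, except in the \emph{query model}, where one may ask for $|\N_v|$ or whether $u\in\N_v$. Queries, operations on words of $O(\log n)$ bits, and uniform draws from a range of such words cost unit time. Throughout,
\[
\eps=\frac\Delta n,\qquad \kappa=\frac{n(r+\Delta)}{\Delta^2},\qquad g=\frac{\Delta}{14},\qquad w=\frac ng=\frac{14}\eps .
\]

\section{Algorithm}\label{sec:algo}

\subsection{The Role of the Minimum In-Degree}

The main theorem of~\cite{YWHPJ22} needs the following condition. We use it only to obtain a better running time.

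\begin{assumption}\label{ass}
$d_{\min}>2r+\Delta$.
\end{assumption}

A weaker condition comes for free. If $|\N_v|<r+\Delta$, then $(\{v\},V\setminus\{v\})$ is a refutation, because $V\setminus\{v\}$ is $1$-closed. The algorithm tests this first. The lemmas of Sections~\ref{sec:algo} and~\ref{sec:analysis} therefore assume
\begin{equation}\label{eq:deg}
d_{\min}\ge r+\Delta .
\end{equation}
It follows that $m\ge\eps n^2$, that $\eps^{-1}\le\kappa\le\eps^{-2}$, and that
\begin{equation}\label{eq:size}
\text{every $(r+2g)$-closed set has more than $12g$ vertices.}
\end{equation}

\subsection{Fractional Witnesses}

Without Assumption~\ref{ass}, a vertex may have few in-neighbors outside $A^1$ and also few outside $A^2$. Its neighborhood then does not reveal its side, yet other vertices may depend on the choice. We split such vertices fractionally.

An \emph{assignment} is a pair $x=(x^1,x^2)$ of vectors in $[0,1]^V$ with $x^1_u+x^2_u\le1$ for all $u$. The \emph{load} of $v$ on side $\sigma$ is
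\[
L_v(x^\sigma)=\sum_{u\in\N_v}(1-x^\sigma_u).
\]

\begin{definition}[Fractional witness]
An assignment $x$ is a \emph{fractional witness} if, for each $\sigma$, the set $W^\sigma=\{v: L_v(x^\sigma)\le r+6g\}$ is nonempty and $\sum_{v\notin W^\sigma}x^\sigma_v\le g$.
\end{definition}

For $X\subseteq V$, let $\core(X)$ be what remains after repeatedly deleting a vertex with at least $r+\Delta$ in-neighbors outside the current set. With a counter at each vertex this takes time $O(n+m)$. The core contains every $(r+\Delta-1)$-closed subset of $X$, and it is itself $(r+\Delta-1)$-closed unless it is empty.

The subroutine $\mathrm{Round}(x)$ independently places each vertex $u$ in $X^1$, in $X^2$, or in neither, with probabilities $x^1_u$, $x^2_u$ and $1-x^1_u-x^2_u$. It returns $(\core(X^1),\core(X^2))$.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional witness. Suppose that $x$ is $\{0,1\}$-valued or that
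\begin{equation}\label{eq:large}
n\ge 8\kappa\ln(200n).
\end{equation}
Then $\mathrm{Round}(x)$ returns a refutation with probability at least $0.99$. For rational $x$, a refutation can also be computed from $x$ in deterministic polynomial time.
\end{lemma}

The proof is in Appendix~\ref{app:algo}. If \eqref{eq:large} fails, then $n/\ln(200n)<8\eps^{-2}$, so $n=O(\eps^{-3})$, and hence $n=O(\kappa\ln(2/\eps))$. In that case we can afford to read the whole graph and to search all $3^n$ pairs of disjoint sets for a refutation.

\subsection{Algorithm Outline}

The conditions defining a witness are not convex, since a vertex is constrained only on the side that it joins. The algorithm first guesses sets $S^1,S^2$ of vertices that are allowed to join each side. These sets may overlap. Once they are fixed, it remains to solve a linear system: $x^\sigma$ must vanish outside $S^\sigma$, and the vertices of $S^\sigma$ must have small load. The following definition describes a useful guess.

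\begin{definition}
A pair $(S^1,S^2)$ \emph{fits} $(A^1,A^2)$ \emph{outside} $F\subseteq V$ if, for all $v\notin F$ and both $\sigma$,
\[
v\in A^\sigma\ \Longrightarrow\ v\in S^\sigma\ \Longrightarrow\ |\N_v\setminus A^\sigma|\le r+2g .
\]
\end{definition}

We produce a list of pairs from labeled samples, and try to solve the linear system for each pair using further samples. Only one solution is ever expanded to all of $V$ and rounded. This is why the exponential term is added to $m$ and not multiplied by it.

\subsection{The Sample-Based Algorithm}

A \emph{sample} $u_1,\dots,u_t$ is drawn from a population of $n'$ points containing $V$. In the randomized algorithm, $n'=n$ and the points are independent and uniform. In the deterministic algorithm, $n'=\lceil\sqrt n\,\rceil^2\le4n$ and the sample is a stationary random walk on the expander of Fact~\ref{fact:exp}, whose outcomes we enumerate. The extra points are in no set $\N_v$. For $A\subseteq V$, $I\subseteq[t]$ and $s\ge0$, put
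\[
I(A)=\{i:u_i\in A\},\qquad
S(I,s)=\Big\{v\in V:\ \frac{n'}t\,\big|\{i\in[t]\setminus I: u_i\in\N_v\}\big|\le s\Big\}.
\]
So $S(I(A),s)$ consists of the vertices estimated to have at most $s$ in-neighbors outside $A$. These sets are stored implicitly, and a membership test takes $t$ adjacency queries.

There are two ways to form the list. Both take an accuracy $0<\zeta\le1/2$. The absolute constants $c$ and $C$ are fixed in Appendix~\ref{app:analysis}.

\paragraph{PlainList.}
Draw one sample of size $t=\lceil(\kappa/c)\ln(4/\zeta)\rceil$. List the $4^t$ pairs $(S(I^1,r+g),S(I^2,r+g))$ with $I^1,I^2\subseteq[t]$.

\paragraph{StagedList.}
Let $\ell=\lceil\log_4(1/\zeta)\rceil$ and $r_0=r$. For $j\in[\ell]$, put
\[
h_j=\frac g{2j^2},\qquad r_j=r_{j-1}+2h_j,\qquad t_j=\lceil C\kappa j^5\rceil ,
\]
and draw a fresh sample of size $t_j$. A \emph{branch} is a sequence of sets $I_j\subseteq[t_j]$, $j\in[\ell]$. It defines sets $S_j=S(I_j,r_{j-1}+h_j)$, computed on sample $j$. The branch is \emph{admissible} if, for every $j\ge2$, the set $I_j$ differs in at most $2^{1-j}t_j$ positions from the prediction $I(S_{j-1})$, also computed on sample $j$. List all pairs of final sets $S_\ell$ of admissible branches.

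\medskip
Let $\Lambda$ be the bound on the length of the list given by Lemma~\ref{lem:plain} or~\ref{lem:staged} below, and let $J$ be a number of rounds. For each $j\in[J]$, draw independent uniform samples $P_j$ and $Q_j$ from $V$, of sizes
\[
p=\lceil w\ln(400\Lambda J)\rceil\quad\text{and}\quad p'=\lceil w^2\ln(400\Lambda Jp)\rceil
\]
respectively. They are multisets, and all pairs in the list share them.

\begin{algo}[$\mathrm{Fit}(S^1,S^2)$]\label{alg:fit}
Let $\mathcal K$ be the convex set of assignments in which each $x^\sigma$ vanishes outside $S^\sigma$. Initialize $x^\sigma$ to the indicator vector of $S^\sigma\setminus S^{3-\sigma}$. For $j=1,\dots,J$:
\begin{enumerate}
\item For each $\sigma$ and each $v\in P_j\cap S^\sigma$, compute $\hat L^\sigma_v=\frac n{p'}\sum_{u\in Q_j\cap\N_v}(1-x^\sigma_u)$.
\item If no estimate exceeds $r+5g$, stop. Return $x$ if $P_j$ meets both $S^1$ and $S^2$, and fail otherwise.
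\item Otherwise, take the first $(\sigma,v)$ with $\hat L^\sigma_v>r+5g$. Add $1/w$ to $x^\sigma_u$ for every $u\in\N_v$, and replace $x$ by its Euclidean projection onto $\mathcal K$.
\end{enumerate}
Fail if the loop ends without stopping.
\end{algo}

The vector $x$ is represented by the sequence of updates $(\sigma,v)$. In the main algorithm we set $\zeta=(\eps/2)^{C_1}$, where $C_1$ is a sufficiently large absolute constant.

\begin{algo}[$\mathrm{TestRobustness}(G,r,\Delta)$]\label{alg:main}\leavevmode
\begin{enumerate}
\item If some $v$ has $|\N_v|<r+\Delta$, reject with $(\{v\},V\setminus\{v\})$.
\item If Assumption~\ref{ass} holds, use StagedList and set $J=1$.
\item If Assumption~\ref{ass} fails and \eqref{eq:large} holds, use PlainList and set $J=\lceil2w^2\rceil+1$. If both fail, search exhaustively, and reject exactly when a refutation exists.
\item Run Fit on the listed pairs until it returns an assignment $x$. If it never does, accept.
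\item Run $\mathrm{Round}(x)$. If both returned sets are nonempty, reject with them. Otherwise accept.
\end{enumerate}
\end{algo}

\section{Algorithm Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Let $(G,r,\Delta)$ be any instance of Problem~\ref{prob}, and let $0<\delta\le1/2$. Put
\[
T=\begin{cases}\exp(O(\kappa))&\text{if Assumption~\ref{ass} holds,}\\ \exp(O(\kappa\ln(2/\eps)))&\text{otherwise.}\end{cases}
\]
\begin{enumerate}
\item There is a randomized algorithm with running time $O((n+m+T)\ln(1/\delta))$ that always accepts if $G$ is $(r+\Delta)$-robust. If $G$ is not $r$-robust, it rejects with a refutation with probability at least $1-\delta$.
\item In the query model, Problem~\ref{prob} can be solved with two-sided error at most $\delta$ in time $O(n+T\ln(1/\delta))$, using $n$ in-degree queries and $(2/\eps)^{O(1)}\ln(1/\delta)$ adjacency queries.
\item There is a deterministic algorithm that solves Problem~\ref{prob} in time $\exp(O(\kappa\ln(2/\eps)))\,n^{O(1)}$ and returns a refutation whenever it rejects.
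\end{enumerate}
\end{theorem}

We first state the guarantees of the subroutines. Their proofs are in Appendix~\ref{app:analysis}.

\paragraph{Sampling.}
We only have to compare counts with thresholds below $r+\Delta$. The variance of one sample point can therefore be taken to be $O((r+\Delta)/n)$, which is the source of the parameter $\kappa$.

\begin{lemma}\label{lem:est}
Fix $A\subseteq V$, $s\ge0$ and $0<h\le g$ with $s+2h\le r+2g$. Draw a sample of size $t$, of either kind, and let $S=S(I(A),s+h)$. Call $v$ \emph{misjudged} if $|\N_v\setminus A|\le s$ and $v\notin S$, or if $|\N_v\setminus A|>s+2h$ and $v\in S$. Each vertex is misjudged with probability at most $2\exp(-ct(h/g)^2/\kappa)$.
\end{lemma}

\paragraph{Guessing the Supports.}
Suppose that $G$ has an $r$-witness. The next two lemmas say that the list is then likely to contain a useful pair. The bounds on its length hold for every input.

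\begin{lemma}\label{lem:plain}
PlainList has $\exp(O(\kappa\ln(4/\zeta)))$ members. For a fixed $r$-witness, one member fits it outside a set $F$, determined by the sample, with $\Ex|F|\le\zeta n$.
\end{lemma}

\begin{lemma}\label{lem:staged}
StagedList has $\exp(O(\kappa))$ members, uniformly in $\zeta$. Suppose that Assumption~\ref{ass} holds and $G$ has an $r$-witness. Then the samples determine a pair $(S^1,S^2)$, an $(r+2g)$-witness $(A^1,A^2)$ and a set $F$ such that $S^\sigma\setminus F=A^\sigma\setminus F$ for both $\sigma$, $\Ex|F|\le\zeta n$, and $(S^1,S^2)$ is in the list with probability at least $0.99$.
\end{lemma}

In particular, the pair in Lemma~\ref{lem:staged} fits $(A^1,A^2)$ outside $F$.

\paragraph{Solving the Linear Constraints.}
The next lemma covers both the useful pair and all the other pairs in the list.

\begin{lemma}\label{lem:fit}
Fix a list with at most $\Lambda$ members. With probability at least $0.98$ over the samples $P_j,Q_j$, the following hold for every member $(S^1,S^2)$.
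\begin{enumerate}
\item Any assignment returned by Fit is a fractional witness.
\item Suppose that the member fits an $(r+2g)$-witness $(A^1,A^2)$ outside $F$, that $|F|\le g$, and that no $P_j$ meets $F$. If $J>2w^2$, or if $S^\sigma\setminus F=A^\sigma\setminus F$ for both $\sigma$, then Fit returns an assignment.
\end{enumerate}
\end{lemma}

\paragraph{Complexity.}
Apart from the degree test and the final rounding, the work does not grow with $n$.

\begin{lemma}\label{lem:time}
In the query model, Steps 2--4 of Algorithm~\ref{alg:main} take time $T$ and make $(2/\eps)^{O(1)}$ adjacency queries. With adjacency lists, the whole algorithm takes time $O(n+m+T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The degree test and the exhaustive search give correct answers within the stated bounds, so suppose that neither ends the algorithm.

\emph{Part 1.} Algorithm~\ref{alg:main} rejects only with a refutation. Suppose that $G$ is not $r$-robust, so that it has an $r$-witness. For either list, $\ln\Lambda=O(C_1\eps^{-3})$, and so $Jp=O(C_1\eps^{-6})$. Since $\zeta=(\eps/2)^{C_1}$, we can fix $C_1$ so that $\zeta(w+Jp)\le0.01$ for all $\eps\le1$.

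Let $F$ be the set from Lemma~\ref{lem:plain} or~\ref{lem:staged}. It is independent of the samples $P_j$. By Markov's inequality and a union bound, the probability that $|F|>g$ or that some $P_j$ meets $F$ is at most $\zeta w+\zeta Jp\le0.01$. The useful pair is missing from the list with probability at most $0.01$. By Lemma~\ref{lem:fit}, Step~4 therefore yields a fractional witness with probability at least $0.96$.

If $J=1$, a returned assignment is the initial one and is $\{0,1\}$-valued. Otherwise \eqref{eq:large} holds. Lemma~\ref{lem:round} applies in both cases, so a refutation is found with probability at least $0.95$. Repeat the algorithm $\lceil\ln(1/\delta)\rceil$ times and apply Lemma~\ref{lem:time}.

\emph{Part 2.} Replace Step~5 by rejection. A digraph that is not $r$-robust is still rejected with probability at least $0.96$. If $G$ is $(r+\Delta)$-robust, Lemma~\ref{lem:round} shows that an assignment returned in Step~4 cannot be a fractional witness. By Lemma~\ref{lem:fit}, $G$ is then rejected with probability at most $0.02$. Read the in-degrees once and take the majority of $O(\ln(1/\delta))$ runs.

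\emph{Part 3.} After the degree test, search exhaustively if \eqref{eq:large} fails. Otherwise form PlainList with $\zeta=w^{-2}$ for each of the $n'8^{t-1}$ expander walks. Here $t=O(\kappa\ln(2/\eps))$. For each listed pair with $|S^1|,|S^2|>g$, solve the linear feasibility problem
\[
x\in\mathcal K,\qquad z^\sigma_v\ge0,\quad L_v(x^\sigma)\le r+3g+z^\sigma_v\quad(v\in S^\sigma),\qquad \sum_{v\in S^\sigma}z^\sigma_v\le g^2\qquad(\sigma=1,2).
\]
In a feasible solution, at most $g$ vertices of $S^\sigma$ have $z^\sigma_v>g$. All the other vertices of $S^\sigma$, of which there is at least one, have load at most $r+4g$. So $x$ is a fractional witness, and Lemma~\ref{lem:round} turns it into a refutation. If no system is feasible, accept.

Suppose that $(A^1,A^2)$ is an $r$-witness. By Lemma~\ref{lem:plain}, some walk gives a pair that fits it outside a set $F$ with $|F|\le n/w^2\le g$. By \eqref{eq:size}, $|S^\sigma|>g$. Let $x^\sigma$ be the indicator vector of $A^\sigma\setminus F$, and let $z^\sigma_v$ be $n$ on $F$ and $0$ elsewhere. This is feasible because $n|F|\le g^2$. Hence the algorithm rejects. It solves at most $4n\cdot32^t$ linear programs of polynomial size.
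\end{proof}

\section{A Lower Bound}\label{sec:lower}

The Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH90} is equivalent to the statement that, for every constant $\alpha>0$, 3-SAT on formulas of size $N$ has no algorithm with running time $2^{O(N^{1-\alpha})}$~\cite[Lemma~2.1]{MIT26}. By \emph{randomized SH} we mean the same statement for bounded-error algorithms. These hypotheses are consistent with the recently announced refutations of the Exponential Time Hypothesis; see~\cite{MIT26}.

\begin{theorem}\label{thm:lower}
Fix rational numbers $a,b$ with $0<a/2\le b\le a\le1$ and $b<1$. There is a family of instances of Problem~\ref{prob} with
\[
r=n^{a+o(1)},\qquad \Delta=n^{b+o(1)},\qquad \kappa=n^{1+a-2b+o(1)}
\]
such that, assuming SH, no deterministic algorithm solves them in time $\exp(\kappa^{1-\alpha})\,n^{O(1)}$ for any constant $\alpha>0$. Assuming randomized SH, the same holds for algorithms with two-sided error $1/3$.
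\end{theorem}

Taking $a=1$ excludes, under the same hypotheses, time $\exp(\eps^{-2+\alpha})\,n^{O(1)}$ for arbitrary digraphs.

The reduction expresses satisfiability as the maximization of a sum of squares over a cube. This function is convex, so fractional points give no advantage. We may therefore represent a literal by many vertices without forcing them onto the same side. After a Hadamard transform, the sum of squares can be measured by coarse counts of in-neighbors.

\paragraph{A Convex Encoding.}
We use Dinur's PCP theorem~\cite{Din07}, followed by the linear-size occurrence reduction of~\cite{PY91} and the usual padding of short clauses.

\begin{fact}\label{fact:pcp}
There are constants $0<\eta<1$ and $D\in\mathbb N$ and a polynomial-time map from 3-CNF formulas of size $N$ to formulas $\varphi$ with $M\le N(\log N)^{O(1)}$ clauses such that the following hold. Each clause has three distinct variables, and each variable occurs in at most $D$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every truth assignment violates at least $\eta M$ clauses of $\varphi$.
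\end{fact}

Taking disjoint copies, we may assume $M>24D$. Encode true as $1$ and false as $-1$. Give each clause $\psi$, with literals $\lambda_1,\lambda_2,\lambda_3$, a new variable $\omega$ and six affine forms
\begin{equation}\label{eq:forms}
\lambda_1-\lambda_2,\quad \lambda_2-\omega,\quad \omega-\lambda_1,\quad -\omega-\lambda_3,\quad \lambda_3+1,\quad \omega-1 .
\end{equation}
Let $f_\psi(\xi)$ be the sum of their squares, where $\xi$ gives a value in $[-1,1]$ to every old and new variable. The forms are the pairwise differences in the triples $(\lambda_1,\lambda_2,\omega)$ and $(-\omega,\lambda_3,-1)$. A triple of signs contributes $0$ if its entries are equal and $8$ otherwise. For a truth assignment, it follows that the maximum of $f_\psi$ over $\omega=\pm1$ is $16$ if $\psi$ is satisfied and $8$ if it is not.

Fix a constant $\tau\le\eta/(20D)$ with $1/\tau\in\mathbb N$. The construction has two free parameters: an integer $k\ge3/\tau$, and a power $q$ of $4$ with $4\le q\le M$. Put
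\[
\mu=\lceil\log_2M\rceil,\qquad \nu=32\mu/\tau,\qquad r=12kq\nu,\qquad \Delta=\lfloor\tau k\sqrt q/3\rfloor .
\]
Then $1\le\Delta\le kq<r$.

Color the clauses greedily with $3D$ colors so that clauses sharing a variable receive different colors. Cut the color classes into \emph{blocks} of at most $q$ clauses, using at most $M/q+3D\le4DM/q$ blocks. A \emph{group} is a pair $\Gamma=(\beta,j)$, where $\beta$ is a block and $j\in[6]$. Let $z_\Gamma(\xi)\in\mathbb R^q$ list the $j$th forms in \eqref{eq:forms} of the clauses of $\beta$, padded with zeros. Let $\var(\Gamma)$ be the set of variables in these forms, and let $s_\Gamma=|\var(\Gamma)|\le2q$.

Let $H$ be the $q\times q$ Sylvester--Hadamard matrix. For $d\in\{-1,1\}^q$, define
\[
y_\Gamma(\xi)=q^{-1/2}H\operatorname{diag}(d)\,z_\Gamma(\xi).
\]
The transformation is orthogonal, so each block $\beta$ satisfies
\begin{equation}\label{eq:parseval}
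\sum_{j=1}^6\|y_{(\beta,j)}(\xi)\|^2=\sum_{\psi\in\beta}f_\psi(\xi).
\end{equation}
Each variable of $\var(\Gamma)$ occurs in exactly one coordinate of $z_\Gamma$. Hence, for $i\in[q]$ and $\chi=\pm1$, we can write
\begin{equation}\label{eq:row}
\chi\sqrt q\,y_{\Gamma,i}(\xi)=h_0+\sum_{e\in\var(\Gamma)}h_e\xi_e,\qquad h_e=\pm1,\quad |h_0|\le q .
\end{equation}
We let $d$ range over a family $\mathcal D$ of $q^{2\mu}=2^{O(\log^2M)}$ vectors, counted with multiplicity, whose coordinates are uniform and $2\mu$-wise independent. To obtain it, evaluate each polynomial of degree less than $2\mu$ over $\mathbb F_q$ at all field elements, and keep one bit of each value.

\paragraph{The Digraph.}
For $d\in\mathcal D$, the digraph $G_d$ has the following vertices. When only the number of in-neighbors in a set is specified, they are chosen arbitrarily.
\begin{enumerate}
\item \emph{Literal vertices.} Each of the two literals of each variable has $k$ copies. A copy has $r$ in-neighbors in $K^1$ and $r$ in $K^2$, where $K^1$ and $K^2$ are defined below.
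\item \emph{Sensors.} There are $k$ sensors for each $(\Gamma,i,\chi,\ell)$ with $i\in[q]$, $\chi=\pm1$ and $\ell\in[\nu]$. With the coefficients of \eqref{eq:row}, put
\[
\theta=\tfrac k2\big(s_\Gamma+h_0-\sqrt{q\ell\tau}\big).
\]
The in-neighbors of such a sensor are all of $K^1$, $r-\lfloor\theta\rfloor$ vertices of $K^2$, and, for each $e\in\var(\Gamma)$, the $k$ copies of the literal of $e$ with sign $h_e$. Each block has exactly $r$ sensors.
\item \emph{Block checkers.} The set $K^1$ induces a complete digraph and consists of $5r$ checkers for each block $\beta$. The other in-neighbors of such a checker are the $r$ sensors of $\beta$ and
\[
m_\beta=\max\{0,\ k(16|\beta|/\tau-6q)\}
\]
vertices of $K^2$.
\item \emph{Group checkers.} The set $K^2$ induces a complete digraph and consists of $5r$ checkers for each group $\Gamma$. The other in-neighbors of such a checker are the $2ks_\Gamma$ literal vertices of $\var(\Gamma)$ and $r-ks_\Gamma$ vertices of $K^1$.
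\end{enumerate}
These choices are possible because $|\theta|$, $m_\beta$ and $ks_\Gamma$ are at most $r$. There are at most $8kM$ literal vertices, and $36r$ other vertices per block. Thus
\begin{equation}\label{eq:params}
n=\Theta(kM\log M),\qquad r=\Theta(kq\log M),\qquad \Delta=\Theta(k\sqrt q).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $G_d$ has an $r$-witness for some $d\in\mathcal D$.
\end{lemma}

\begin{lemma}\label{lem:no}
If every truth assignment violates at least $\eta M$ clauses of $\varphi$, then no $G_d$ has an $(r+\Delta)$-witness.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u=1+a-2b>0$. Choose $q=\Theta(M^{2(a-b)/u})$ and $k=\Theta(M^{(2b-a)/u})$. This is possible since $0\le2(a-b)\le u$ and $2b\ge a$. By \eqref{eq:params}, $n=M^{1/u+o(1)}$, and the instances $(G_d,r+1,\Delta)$ have the required scales. Their parameter is $\kappa=\Theta(M\log^2M)$, and each is built in polynomial time.

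Run the supposed algorithm on all these instances. If the input formula is satisfiable, some $G_d$ is not $(r+1)$-robust by Lemma~\ref{lem:yes}, and it is rejected. Otherwise every $G_d$ is $(r+1+\Delta)$-robust by Lemma~\ref{lem:no}, and all are accepted. This decides 3-SAT in time
\[
2^{O(\log^2M)}\exp\big(O((M\log^2M)^{1-\alpha})\big)=2^{O(N^{1-\alpha/2})},
\]
where we may assume $\alpha<1$. This contradicts SH. For a randomized algorithm, use the majority of $O(\log|\mathcal D|)$ runs on each instance.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Estimating the Robustness}

Theorem~\ref{thm:main} needs no degree condition, so it can be applied at every threshold in a search. This gives a multiplicative approximation scheme that becomes faster as the network becomes more robust.

\begin{corollary}
Let $0<\rho\le1$ and let $G$ be any digraph with $\bar r\ge1$. A deterministic algorithm finds an $s$-witness with $\bar r\le s\le(1+\rho)\bar r$ in time
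\[
\exp\Big(O\Big(\frac n{\rho^2\bar r}\ln\frac{2n}{\rho\bar r}\Big)\Big)\,n^{O(1)} .
\]
\end{corollary}

\begin{proof}
Maintain an $s$-witness, starting with two singletons and $s=n-1$. Put $\Delta=\lfloor\rho s/2\rfloor$ and $r=s-\Delta$. If $\Delta=0$, then $\rho\bar r<2$, and exhaustive search meets the time bound. Otherwise apply part~3 of Theorem~\ref{thm:main}. Rejection supplies an $(s-1)$-witness, with which we continue. Acceptance proves $\bar r\ge(1-\rho/2)s\ge s/(1+\rho)$, and we stop. There are at most $n$ calls. Each has $\Delta\ge\rho s/4$, hence $\kappa\le16n/(\rho^2\bar r)$ and $\eps\ge\rho\bar r/(4n)$.
\end{proof}

\subsection{Reading the In-Degrees}

The term $O(n)$ in part~2 of Theorem~\ref{thm:main} is necessary when $r\ge2$ and $r+\Delta\le n/2$. The complete digraph is $\lceil n/2\rceil$-robust. Deleting all edges into one random vertex leaves a digraph that is not $2$-robust, and only a query about the in-neighbors of that vertex reveals the change. On the other hand, if Assumption~\ref{ass} is promised, as in~\cite{YWHPJ22}, the in-degrees need not be read. The test with two-sided error then takes time $\exp(O(\kappa))\ln(1/\delta)$, which is bounded independently of $n$ for fixed $\eps$.

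\subsection{Limitations of the Results}

Theorem~\ref{thm:lower} is conditional, and it does not determine the logarithmic factors in the exponent. Its digraphs have $\Delta<r$ and violate Assumption~\ref{ass}. We therefore claim no optimality when $\Delta$ is much larger than $r$, or for the bound $\exp(O(\kappa))$ under that assumption. The constants in our exponents are large, and we make no claim about practical running times.

\section{Conclusion and Future Work}

Additive testing of $r$-robustness needs neither a degree assumption nor randomness. For arbitrary digraphs, and at the polynomial scales with $\sqrt r\le\Delta\le r$, the best exponent in the running time is $(nr/\Delta^2)^{1+o(1)}$ under the Satisfiability Hypothesis. It remains open whether the same lower bound holds under Assumption~\ref{ass} or for undirected graphs, and whether the factor $\ln(2/\eps)$ can be removed for all digraphs.

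\appendix

\section{Probabilistic Inequalities}

Besides Markov's inequality, we use three published results.

\begin{fact}[Hoeffding~\cite{Hoe63}]\label{fact:hoe}
The average of $t$ independent random variables in $[0,1]$ differs from its mean by more than $y>0$ with probability at most $2e^{-2ty^2}$.
\end{fact}

\begin{fact}[Paulin~{\cite[Theorem~3.9 of the corrected arXiv version]{Pau15}}]\label{fact:bern}
Let $u_1,\dots,u_t$ be a stationary, irreducible, aperiodic, reversible Markov chain on a finite set, with spectral gap $\gamma$. Let $f$ have stationary variance $V_f$ and satisfy $|f-\Ex f|\le1$. Then, for $y>0$,
\[
\mathbb P\Big[\Big|\sum_{i=1}^t f(u_i)-t\,\Ex f\Big|\ge y\Big]\le2\exp\Big(-\frac{\gamma y^2}{4tV_f+10y}\Big).
\]
\end{fact}

Independent sampling is the case $\gamma=1$.

\begin{fact}[Margulis, Gabber--Galil; see~{\cite[Section~8]{HLW06}}]\label{fact:exp}
For every integer $s\ge2$ there is an explicit $8$-regular undirected multigraph on $s^2$ vertices whose random walk is aperiodic and has spectral gap at least $1-5\sqrt2/8>1/10$.
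\end{fact}

\section{Proofs from Section~\ref{sec:algo}}\label{app:algo}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $R=r+\Delta$ and $Y^\sigma=X^\sigma\cap W^\sigma$. For $v\in W^\sigma$, the number $Z^\sigma_v=|\N_v\setminus Y^\sigma|$ is a sum of independent indicators, and
\[
\Ex Z^\sigma_v=L_v(x^\sigma)+\sum_{u\in\N_v\setminus W^\sigma}x^\sigma_u\le r+7g=R-\Delta/2 .
\]
It suffices to obtain $Z^\sigma_v<R$ for both $\sigma$ and all $v\in W^\sigma$. Indeed, $W^\sigma$ is nonempty and $d_{\min}\ge R$, so $Y^\sigma$ is then nonempty. It is thus $(R-1)$-closed and lies in $\core(X^\sigma)$. The two cores are disjoint and form a refutation.

If $x$ is $\{0,1\}$-valued, each $Z^\sigma_v$ equals its mean and we are done. Otherwise let $\lambda=\Delta/(2R)$. Using $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, we get
\[
\Ex(1+\lambda)^{Z^\sigma_v-R}\le\exp\big(\lambda(R-\Delta/2)-R(\lambda-\lambda^2/2)\big)=e^{-\Delta^2/(8R)}=e^{-n/(8\kappa)} .
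\]
By \eqref{eq:large}, the sum $\Phi=\sum_\sigma\sum_{v\in W^\sigma}(1+\lambda)^{Z^\sigma_v-R}$ has mean at most $0.01$. So $\Phi<1$ with probability at least $0.99$, and in that case every $Z^\sigma_v$ is less than $R$.

For the deterministic version, use conditional expectations~\cite{Rag88}: fix the vertices one by one without increasing the conditional mean of $\Phi$. That mean is a sum of at most $2n$ products of $O(n)$ rational numbers, so it can be computed exactly in polynomial time.
\end{proof}

\section{Proofs from Section~\ref{sec:analysis}}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $|\N_v\setminus A|\le s$, let $X=\N_v\setminus A$. If $|\N_v\setminus A|>s+2h$, let $X$ be a fixed subset of $\N_v\setminus A$ of size $\lfloor s+2h\rfloor+1$. In all other cases $v$ cannot be misjudged. We have $|X|\le r+\Delta$, and $v$ is misjudged only if $(n'/t)|I(X)|$ differs from $|X|$ by more than $h$.

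Apply Fact~\ref{fact:bern} to the indicator of $X$, with $y=th/n'$ and $V_f\le(r+\Delta)/n'$. The absolute value of the exponent is at least
\[
\frac{\gamma th^2}{n'\,(4(r+\Delta)+10h)}\ge\frac{th^2}{200\,n(r+\Delta)}=\frac{t(h/g)^2}{200\cdot14^2\,\kappa}.
\]
So the lemma holds with $c=1/39200$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plain}]
The length is $4^t$. Given an $r$-witness $(A^1,A^2)$, take the member with $I^\sigma=I(A^\sigma)$. Apply Lemma~\ref{lem:est} to each $A^\sigma$ with $s=r$ and $h=g$, and let $F$ be the set of vertices misjudged for at least one $\sigma$. The member fits $(A^1,A^2)$ outside $F$, and $\Ex|F|\le4ne^{-ct/\kappa}\le\zeta n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:staged}]
For $0<\lambda\le1$ we have $\sum_{i\le\lambda t}\binom ti\le(e/\lambda)^{\lambda t}$. Given the earlier sets of an admissible branch, there are therefore at most $\exp(j2^{1-j}t_j)$ choices for $I_j$. This also holds for $j=1$. Since $\sum_{j\ge1}j2^{1-j}t_j=O(\kappa)$, the list has $\exp(O(\kappa))$ members.

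Let $(A^1_0,A^2_0)$ be an $r$-witness. We define two branches, and enlarge the witness so that it nearly agrees with their predictions. On sample $j$, put
\[
I^\sigma_j=I(A^\sigma_{j-1}),\qquad S^\sigma_j=S(I^\sigma_j,r_{j-1}+h_j),\qquad
A^\sigma_j=A^\sigma_{j-1}\cup\{v\in S^\sigma_j:|\N_v\setminus A^\sigma_{j-1}|\le r_j\}.
\]
Note that $r_j=r+g\sum_{i\le j}i^{-2}<r+2g$.

We show by induction that $(A^1_j,A^2_j)$ is an $r_j$-witness for every outcome of the samples. Every $v\in A^\sigma_j$ has $|\N_v\setminus A^\sigma_{j-1}|\le r_j$, so $A^\sigma_j$ is $r_j$-closed. Since $A^1_{j-1}$ and $A^2_{j-1}$ are disjoint, a vertex $v\in A^1_j\cap A^2_j$ would satisfy
\[
|\N_v|\le|\N_v\setminus A^1_{j-1}|+|\N_v\setminus A^2_{j-1}|\le2r_j<2r+\Delta ,
\]
contrary to Assumption~\ref{ass}.

Condition on the first $j-1$ samples, and apply Lemma~\ref{lem:est} with $A=A^\sigma_{j-1}$, $s=r_{j-1}$ and $h=h_j$. A vertex of $A^\sigma_j\setminus S^\sigma_j$ lies in the $r_{j-1}$-closed set $A^\sigma_{j-1}$, so it is misjudged. A vertex of $S^\sigma_j\setminus A^\sigma_j$ has more than $r_j$ in-neighbors outside $A^\sigma_{j-1}$, so it is misjudged as well. For a sufficiently large absolute constant $C$, this gives
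\[
\Ex\,|S^\sigma_j\,\triangle\,A^\sigma_j|\le2ne^{-cCj/4}\le\frac{4^{-j}n}{200}.
\]

For $j<\ell$, sample $j+1$ is independent of these two sets. On that sample, the expected number of positions where $I^\sigma_{j+1}=I(A^\sigma_j)$ differs from $I(S^\sigma_j)$ is thus at most $4^{-j}t_{j+1}/200$. The number exceeds $2^{-j}t_{j+1}$ with probability at most $2^{-j}/200$. Summing over $j$ and $\sigma$, both branches are admissible with probability at least $0.99$.

Finally, take $S^\sigma=S^\sigma_\ell$, $A^\sigma=A^\sigma_\ell$ and $F=\bigcup_\sigma(S^\sigma\,\triangle\,A^\sigma)$. Then $\Ex|F|\le4^{-\ell}n\le\zeta n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Fix a member, a side $\sigma$ and a round $j$, and condition on the earlier rounds. If round $j$ is reached, its starting assignment $x$ is now fixed, while $P_j$ and $Q_j$ are fresh. Let $B^\sigma=\{v\in S^\sigma:L_v(x^\sigma)>r+6g\}$. Consider three bad events:
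\begin{enumerate}
\item[(i)] some estimate $\hat L^\sigma_v$ differs from $L_v(x^\sigma)$ by more than $g$;
\item[(ii)] $|B^\sigma|>g$, but $P_j$ misses $B^\sigma$;
\item[(iii)] $|S^\sigma|>g$, but $P_j$ misses $S^\sigma$.
\end{enumerate}
By Fact~\ref{fact:hoe}, event (i) has probability at most $2pe^{-2p'/w^2}\le1/(400\Lambda J)$. Each of the others has probability at most $e^{-p/w}\le1/(400\Lambda J)$. With probability at least $1-6/400>0.98$, no bad event occurs for any member, side or round. Assume this from now on.

\emph{Claim 1.} Suppose that $x$ is returned in round $j$. Then $P_j\cap S^\sigma$ is nonempty, and all its vertices have load at most $r+6g$. Hence $W^\sigma$ is nonempty. Also $P_j$ misses $B^\sigma$, so $|B^\sigma|\le g$. Since $x^\sigma$ vanishes outside $S^\sigma$, its total weight outside $W^\sigma$ is at most $g$.

\emph{Claim 2.} Let $\bar x^\sigma$ be the indicator vector of $A^\sigma\setminus F$. Then $\bar x\in\mathcal K$, and
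\begin{equation}\label{eq:ref}
L_v(\bar x^\sigma)\le r+3g\qquad\text{for all }v\in S^\sigma\setminus F .
\end{equation}
By \eqref{eq:size}, $|S^\sigma|>g$. So $P_j$ meets both sets in every round that is reached, and it suffices to find a round without an update.

If $S^\sigma\setminus F=A^\sigma\setminus F$ for both $\sigma$, the initial assignment is coordinatewise at least $\bar x$. By \eqref{eq:ref}, all estimates in the first round are at most $r+4g$, and no update occurs.

In general, an update uses a vertex $v\in S^\sigma\setminus F$ with $L_v(x^\sigma)>r+4g$. By \eqref{eq:ref}, $\sum_{u\in\N_v}(\bar x^\sigma_u-x^\sigma_u)>g$. Adding $1/w$ on $\N_v$ therefore decreases $\|x-\bar x\|^2$ by more than
\[
\frac{2g}w-\frac n{w^2}=\frac n{w^2}.
\]
Projection onto $\mathcal K$ does not increase the distance to $\bar x$. Initially $\|x-\bar x\|^2\le2n$, so there are at most $2w^2$ updates.
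\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
The exhaustive case was treated after Lemma~\ref{lem:round}. Otherwise, let $Z$ be the set of all sampled vertices. The parameter choices give $|Z|=(2/\eps)^{O(1)}$. Either list can be enumerated with $(2/\eps)^{O(1)}$ work per member, using only adjacencies within $Z$.

The set $\mathcal K$ is a product over $u\in V$ of triangles, segments and points in the plane. Projection thus acts separately on each pair $(x^1_u,x^2_u)$, and it needs only additions, comparisons and halvings. We can compute this pair by testing whether $u\in S^\sigma$ and replaying at most $J$ updates. This uses only adjacencies between $u$ and $Z$, and numbers of $O(J+\log n)$ bits. Fit evaluates $x$ only on $Z$.

Steps 2--4 therefore need at most $|Z|^2$ distinct queries and time $\Lambda(2/\eps)^{O(1)}$. Since $\kappa\ge1/\eps$, the polynomial factor is absorbed in $T$.

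With adjacency lists, tabulate all adjacencies between $Z$ and $V$ in time $O(m+n|Z|)$. Evaluate the one returned assignment on all of $V$, round it, and compute the cores. The total extra time is $O(n+m+n\Pi)$ with $\Pi=(2/\eps)^{O(1)}$. By \eqref{eq:deg},
\[
n\Pi\le\eps n^2+\Pi^2/\eps\le m+\Pi^2/\eps ,
\]
and the last term is again absorbed in $T$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Choose a sign vector $\xi$ with $f_\psi(\xi)=16$ for every clause. All entries of $z_\Gamma(\xi)$ lie in $[-2,2]$. For uniform $d\in\mathcal D$, the moment of order $2\mu$ of $y_{\Gamma,i}(\xi)$ is the same as for independent signs. Expanding the power and comparing term by term with Gaussian moments gives
\[
\Ex\,y_{\Gamma,i}(\xi)^{2\mu}\le(2\mu-1)!!\,\big(\|z_\Gamma(\xi)\|^2/q\big)^\mu\le(8\mu)^\mu .
\]
So $y_{\Gamma,i}(\xi)^2>32\mu=\nu\tau$ has probability at most $4^{-\mu}\le M^{-2}$. There are at most $24DM<M^2$ pairs $(\Gamma,i)$. We can therefore fix $d$ so that $y_{\Gamma,i}(\xi)^2\le\nu\tau$ for all of them.

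Let $A^1$ consist of $K^1$, the copies of the true literals, and the sensors with $\chi y_{\Gamma,i}(\xi)\ge\sqrt{\ell\tau}$. Let $A^2$ consist of $K^2$ and the copies of the false literals. We check that both sets are $r$-closed.

A literal vertex has exactly $r$ in-neighbors outside its set. A group checker has $ks_\Gamma+(r-ks_\Gamma)=r$.

For a sensor in $A^1$, by \eqref{eq:row}, the number of in-neighbors that are copies of false literals is
\[
\tfrac k2\Big(s_\Gamma-\sum_eh_e\xi_e\Big)=\tfrac k2\big(s_\Gamma+h_0-\chi\sqrt q\,y_{\Gamma,i}(\xi)\big)\le\theta .
\]
This number is an integer, so it is at most $\lfloor\theta\rfloor$. Together with the in-neighbors in $K^2$, at most $r$ in-neighbors lie outside $A^1$.

Each pair $(\Gamma,i)$ contributes $k\lfloor y_{\Gamma,i}(\xi)^2/\tau\rfloor$ sensors to $A^1$. A block $\beta$ has $6q$ such pairs. By \eqref{eq:parseval}, at least $m_\beta$ of its sensors lie in $A^1$. Its checkers thus have at most $(r-m_\beta)+m_\beta=r$ in-neighbors outside $A^1$.
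\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Suppose that $(A^1,A^2)$ is an $(r+\Delta)$-witness in $G_d$, and recall that $r+\Delta<2r$.

\emph{The positions of $K^1$ and $K^2$.} Every literal vertex and every sensor has at least $2r$ in-neighbors in $K^1\cup K^2$. So both $A^1$ and $A^2$ meet $K^1\cup K^2$. An $(r+\Delta)$-closed set that meets $K^\sigma$ omits fewer than $2r$ of its vertices. Since $|K^\sigma|\ge5r$, at most one of the two sets meets $K^\sigma$. After renaming, $A^\sigma$ meets $K^\sigma$ and avoids $K^{3-\sigma}$. Moreover, $A^1$ contains a checker of every block, and $A^2$ contains a checker of every group.

\emph{A point of the cube.} For a variable $e$, let $a^+_e$ and $a^-_e$ be the numbers of copies of its positive and negative literals in $A^1$. Put $\xi_e=(a^+_e-a^-_e)/k\in[-1,1]$, and write $y_{\Gamma,i}=y_{\Gamma,i}(\xi)$. Since $A^1$ and $A^2$ are disjoint, a checker of $\Gamma$ in $A^2$ gives
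\begin{equation}\label{eq:balance}
\sum_{e\in\var(\Gamma)}(a^+_e+a^-_e)\le ks_\Gamma+\Delta .
\end{equation}

\emph{The sensors.} Consider a sensor $(\Gamma,i,\chi,\ell)$ in $A^1$. At most $\theta+\Delta$ of its $ks_\Gamma$ literal in-neighbors lie outside $A^1$. Counting those inside $A^1$, and using \eqref{eq:row} and \eqref{eq:balance}, we obtain
\[
ks_\Gamma-\theta-\Delta\le\frac12\sum_e(a^+_e+a^-_e)+\frac k2\sum_eh_e\xi_e
\le\frac{ks_\Gamma+\Delta}2+\frac k2\big(\chi\sqrt q\,y_{\Gamma,i}-h_0\big).
\]
Substituting the value of $\theta$ gives
\[
\chi y_{\Gamma,i}\ge\sqrt{\ell\tau}-\frac{3\Delta}{k\sqrt q}\ge\sqrt{\ell\tau}-\tau>0 .
\]
So $\chi$ is the sign of $y_{\Gamma,i}$, and $\ell\le(|y_{\Gamma,i}|+\tau)^2/\tau$. The pair $(\Gamma,i)$ therefore contributes at most $k(|y_{\Gamma,i}|+\tau)^2/\tau$ sensors to $A^1$.

\emph{A deficient block.} The convex function $\sum_\psi f_\psi$ attains its maximum over the cube at a sign vector. Hence $\sum_\psi f_\psi(\xi)\le16M-8\eta M$. There are at most $4DM/q$ blocks, so some block $\beta$ satisfies
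\[
\sum_{\psi\in\beta}f_\psi(\xi)\le16|\beta|-2\eta q/D\le16|\beta|-40\tau q .
\]
By \eqref{eq:parseval}, this also bounds the sum of $y_{\Gamma,i}^2$ over the $6q$ pairs of $\beta$. By Cauchy--Schwarz, the sum of $|y_{\Gamma,i}|$ over these pairs is at most $\sqrt{6q\cdot16q}<10q$. The number of sensors of $\beta$ in $A^1$ is thus at most
\[
\frac k\tau\big(16|\beta|-40\tau q+20\tau q+6\tau^2q\big)\le k\big(16|\beta|/\tau-14q\big)\le m_\beta-8kq .
\]
A checker of $\beta$ in $A^1$ then has at least $r-(m_\beta-8kq)+m_\beta=r+8kq>r+\Delta$ in-neighbors outside $A^1$. This is a contradiction.
\end{proof}

\end{document}
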